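\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\bX}{\mathbf X}
\newcommand{\T}{\mathscr T}
\newcommand{\F}{\mathscr F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{Tree Shape and the Accuracy of\\ Neural Random Forests}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A neural random forest is a sparse network wired according to a collection of regression trees. Once all weights are trained, only the shapes of the trees and the directions of their cuts remain. We determine how these govern accuracy, for every forest in dimension $d\ge2$. Let $P$ be the sum of the depths of the leaves, and let $N$ be the largest solution of $N^d=\sum\min(\mathrm{depth},N)$, the sum being over the leaves that have been cut in every direction. Up to logarithmic factors, the worst-case approximation error for functions of smoothness $s$ is $(N+1)^{-s}$, and the worst-case in-sample risk of least squares is $(N+1)^{-2s}+P/n$. Unbalanced trees can therefore be polynomially more expressive than balanced trees with the same number of leaves, but they gain at most one dimension. Connections beyond depth $N$ increase the estimation error without improving the approximation rate.
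\end{abstract}

\section{Introduction}

Regression trees \citep{BFOS84} and random forests \citep{Br01} are usually studied through the partitions they induce. The sizes of the cells control the bias, and the numbers of observations in the cells control the variance. The order in which the cuts were made plays no part, since two trees with the same cells make the same predictions.

The situation is different when a tree is turned into a neural network, an idea that goes back to \citet{Se90} and was developed for forests by \citet{We14} and \citet{BSW19}; see also \citet{Lu22}. There is one neuron for each cut and one for each leaf, and every leaf is connected to its ancestors. The weights are then fitted to the data. The resulting class of functions no longer depends on where the cuts were placed, but it does depend on their order. \citet{BSW19}, who prove that these \emph{neural random forests} are consistent, observe that a tree with $K$ leaves yields about $K\log K$ parameters if it is balanced and up to $K^2$ if it is not. They discuss this difference as a computational cost.

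The purpose of this article is to find out what the additional parameters buy. Does an unbalanced tree make a better network? It turns out that, up to a critical depth, each connection is worth one degree of freedom for the approximation of smooth functions. Past that depth, further connections leave the approximation rate unchanged but still fit noise. For example, a comb with $K$ leaves approximates functions of smoothness $s$ at the rate $K^{-s/(d-1)}$, against $(K\log K)^{-s/d}$ for a balanced tree. Yet least squares over the comb converges as if the dimension were $2(d-1)$.

Much is known about approximation by sigmoidal networks when the architecture may be chosen. With $K$ neurons and one hidden layer the rate is $K^{-s/d}$, up to a logarithm \citep{Mh96,MM00}, and it can be reached with fixed neurons \citep{Pe98,FW26,LMX26}. With two hidden layers of hyperbolic tangents, \citet{DLM21} obtain the same exponent with explicit constants, and \citet{TZZ25} obtain $K^{-2s/d}$. \citet{BGKP19} study optimality under a budget of freely placed connections, and \citet{Ma24} shows that the weights between two fully connected layers can memorize a proportional number of generic observations. None of these results applies to a prescribed tree wiring, for which counting parameters can give the wrong exponent. To our knowledge, the dependence of neural random forests on the shape of their trees has not been examined before.

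The paper is organized as follows. In Section 2 we recall the networks and attach two numbers to a forest, its path length and its resolution. In Section 3 we show that the resolution determines the approximation error, under the weight constraint of \citet{BSW19} and with no logarithmic loss in the upper bound. We then show that the two numbers together determine the risk of least squares. The more technical proofs are postponed to Section 4.

\section{Trees, paths, and connections}

Throughout, $d\ge2$ and $s\ge1$ are integers, $\mu$ is the uniform distribution on $[0,1]^d$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. We let $\mathscr C_s$ be the set of restrictions to $[0,1]^d$ of $C^s$ functions on $\R^d$ whose partial derivatives of orders $0,\dots,s$ are bounded by $1$. We write $\sigma=\tanh$ and $\tau(u)=2\mathbf 1_{u\ge0}-1$.

\subsection{From a forest to a class of networks}

A forest $\T$ is a finite collection of binary trees, each with at least two leaves, in which every internal node $v$ carries a direction $j_v\in\{1,\dots,d\}$. The total number of leaves is $K$, and $v\to k$ means that $v$ is an ancestor of leaf $k$. Given contrast parameters $\gamma_1>0$ and $\gamma_2\ge1$, the class $\F(\T)$ consists of the functions
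\[
f(\bx)=b_{\rm out}+\sum_{k=1}^K w_k\,\sigma\Big(\gamma_2\Big[b_k+\sum_{v\to k}b_{v,k}\,\sigma\big(\gamma_1(a_vx_{j_v}+a_v')\big)\Big]\Big),\quad \bx\in\R^d,
\]
whose parameters satisfy
\begin{equation}\label{budget}
\max_{v,k}|b_{v,k}|+\max_k|b_k|+\sum_k|w_k|+|b_{\rm out}|\le C_1K
\end{equation}
for a fixed $C_1>0$. For one tree, this is the class over which \citet{BSW19} minimize the empirical risk in their independent training. For $M$ trees it is the class used in their joint training, with constant $MC_1$.

The letters $c$ and $C$ denote positive constants that depend only on $d$, $s$, and $C_1$, and may change from line to line.

\subsection{Path length and resolution}

Let $\ell_j(k)$ be the number of ancestors of leaf $k$ with direction $j$, and let $\ell(k)=\sum_j\ell_j(k)$ be its depth. We call the leaf \emph{complete} if $\ell_j(k)\ge1$ for every $j$. In a tree partition of $[0,1]^d$, this means that all sides of its cell are shorter than $1$.

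\begin{defi}
The path length of $\T$ is $P=\sum_k\ell(k)$. Its resolution is
\[
N=\max\{t\ge0:\Lambda(t)\ge t^d\},\quad\text{where}\quad \Lambda(t)=\sum_{k\ \mathrm{complete}}\min(\ell(k),t).
\]
\end{defi}

The path length is the number of connections between the two hidden layers, and the total number of parameters is of the same order. The resolution is $0$ if no leaf is complete, and at least $1$ otherwise. Since $\Lambda$ is continuous and $\Lambda(t)/t$ is nonincreasing and at most $K$, we have
\begin{equation}\label{basic}
N^d=\Lambda(N)\le P,\qquad N^{d-1}\le K,\qquad \Lambda(t)\le tN^{d-1}\ \text{ for }t\ge N.
\end{equation}

Three examples will be useful, each with $K$ large and directions used cyclically along every path. The first is the balanced tree. The second is the \emph{comb}, in which every internal node has a leaf as a child. The third is the \emph{broom}, a comb with $h$ cuts whose last leaf is replaced by a balanced tree, where $\log_2K\le h\le K/2$. Up to constant factors:
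\begin{center}
\begin{tabular}{l|c|c}
Tree & $P$ & $N$\\ \hline
Balanced & $K\log K$ & $(K\log K)^{1/d}$\\
Broom & $Kh$ & $\min\big((Kh)^{1/d},K^{1/(d-1)}\big)$\\
Comb & $K^2$ & $K^{1/(d-1)}$
\end{tabular}
\end{center}
By (\ref{basic}), the comb has the largest possible order of resolution. Among trees whose leaves are all complete, the balanced tree has the smallest, because at most $K/2$ leaves of a tree can have depth $\log_2(K/2)$ or less.

\begin{rem}
The CART criterion produces long paths when the regression function oscillates. Suppose that this function has period $1/p$ in each variable. Let $[a,b]$ be a side of a cell, let $g$ be the average of the function over the other coordinates in the cell, and let $\bar g$ be the mean of $g$ on $[a,b]$. The population criterion for a cut at $z$ is
\[
\Big(\int_a^z(g-\bar g)\Big)^2\Big/\big((z-a)(b-z)\big).
\]
The integral is affine along $z+\mathbb Z/p$, whereas $\sqrt{(z-a)(b-z)}$ is strictly concave. A positive maximum is therefore attained only within $1/p$ of $a$ or $b$, and the cell is peeled by at most one period at a time.
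\end{rem}

\section{Some theory}

\subsection{Approximation}

We measure the expressive power of a forest by
\[
E_s(\T)=\sup_{r\in\mathscr C_s}\ \inf_{f\in\F(\T)}\|f-r\|.
\]
Our main result states that this quantity can be read off the resolution.

\begin{theo}[{\bf Approximation error}]\label{th1}
For every forest $\T$, every $\gamma_1>0$, and every $\gamma_2\ge1$,
\[
\frac{c\,(N+1)^{-s}}{(\log(\gamma_2K))^{s/(d-1)}}\le E_s(\T)\le C\,(N+1)^{-s}.
\]
If constraint (\ref{budget}) is removed, the error is still at least $c\,(K\log K)^{-s/(d-1)}$.
\end{theo}

For a balanced tree the upper bound is $C(K\log K)^{-s/d}$, so the logarithm in the number of parameters appears in full in the rate. For a comb it is $CK^{-s/(d-1)}$. Curiously, this is also the rate of $K$ ridge functions with arbitrary profiles \citep{Ma99}.

The theorem also quantifies the price of sparsity. With free weights, fully connected networks with two hidden layers of width $K$ reach $K^{-2s/d}$ \citep[Theorem 7]{TZZ25}. When $d=2$, the comb matches this rate while satisfying (\ref{budget}). When $d\ge3$, no forest does, however large its weights.

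\subsection{Empirical risk minimization}

Let $(\bX_1,Y_1),\dots,(\bX_n,Y_n)$, $n\ge2$, be independent copies of a pair $(\bX,Y)$. We let $\mathscr P_s$ be the set of distributions for which $\bX$ has law $\mu$, $|Y|\le1$, and $r(\bx)=\E[Y|\bX=\bx]$ belongs to $\mathscr C_s$. The forest $\T$ is fixed; it may, for instance, have been grown on another sample. Let $r_n\in\F(\T)$ be any estimate that minimizes $\frac1n\sum_i|Y_i-f(\bX_i)|^2$ over $\F(\T)$ to within $n^{-2}$. Writing $\|g\|_n^2=\frac1n\sum_ig(\bX_i)^2$, we consider the worst-case in-sample risk
\[
\mathscr R_n(\T)=\sup_{\mathscr P_s}\E\|r_n-r\|_n^2.
\]

\begin{theo}[{\bf Risk of $r_n$}]\label{th2}
Let $L=\log(\gamma_2n)$. There is a constant $C_2$, depending only on $d$, $s$, and $C_1$, such that, for every forest with $n\ge C_2PL$,
\[
c\,\Big(\frac{(N+1)^{-2s}}{L^{2s/(d-1)}}+\frac{P}{nL^3}\Big)\le\mathscr R_n(\T)\le C\,\Big((N+1)^{-2s}+\frac{PL}{n}\Big).
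\]
The upper bound also holds for $\E\|\bar r_n-r\|^2$, where $\bar r_n$ is $r_n$ truncated to $[-1,1]$.
\end{theo}

To interpret the result, let $\gamma_2$ be at most a power of $n$ and ignore logarithmic factors. In the range covered by the theorem, the optimal rate $n^{-2s/(2s+d)}$ of \citet{St82} is attained if and only if both $N^d$ and $P$ are of order $n^{d/(2s+d)}$. A balanced tree achieves this with $n^{d/(2s+d)}$ leaves. A broom with $h$ of order $n^{1/(2s+d)}$ needs only $n^{(d-1)/(2s+d)}$ leaves, and by (\ref{basic}) no forest can do with fewer. For the comb, the risk is $K^{-2s/(d-1)}+K^2/n$, and the best choice of $K$ gives
\[
n^{-2s/(2s+2(d-1))}.
\]
Thus the comb is optimal in the plane and polynomially suboptimal in every higher dimension.

\begin{rem}
Theorem \ref{th1} is deterministic and applies to every realization of a random forest. The lower bound of Theorem \ref{th2} concerns the in-sample loss of one network with fixed wiring. We do not claim it for the out-of-sample loss or for an average of separately trained networks. As in \citet{BSW19}, the optimization algorithm is not analyzed.
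\end{rem}

\subsection{Proof of Theorem \ref{th1}}

\paragraph{The upper bound.} We cut the cube into slabs and use the ancestors of a leaf to fold these slabs onto a single one. A shallow network is run on the folded slab. Only its offsets depend on the target, so the same ancestors can supply different offsets on different slabs. The idea of storing the target in the weights between two hidden layers is borrowed from the fully connected case \citep{Hu03,SYZ19,Ma24}.

For $0<\rho\le1$, let $\mathscr G_\rho$ be the set of $C^s$ functions $F$ on $\R^d$ such that $|\partial_j^pF|\le1$ for all $j$ and $0\le p\le s$, and $|\partial_1^sF|\le\rho^s$. The shallow network is provided by the following proposition (proofs are in Section 4).

\begin{pro}\label{shallow}
There is a constant $C_0=C_0(d,s)$ such that, for $R\ge1$ and $1/R\le\rho\le1$, one can find at most $C_0\rho R^d$ affine functions $z_k$ and real weights $w_k$ with the following properties:
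\begin{itemize}
\item[$(i)$] The coefficient of $y_1$ in $z_k(\by)$ is bounded by $C\rho R$, the other coefficients, including the constant term, are bounded by $CR$, and $\sum_k|w_k|\le C\rho R^{d-1/12}$;
\item[$(ii)$] $\sum_kw_k\sigma(z_k(\by))=0$ for all $\by\in\R^d$;
\item[$(iii)$] For every $F\in\mathscr G_\rho$ there are numbers $o_k(F)\in[-C,C]$ such that
\[
\Big\|F-\sum_kw_k\,\sigma\big(z_k+o_k(F)\big)\Big\|\le CR^{-s}.
\]
\end{itemize}
\end{pro}

Set $R=\kappa N$, where $\kappa$ is a small constant to be chosen. The constants $C$ in the construction do not depend on $\kappa$. We may assume that $R$ exceeds any given constant, since otherwise $f=0$ will do.

Say that a node with direction $j$ has \emph{rank} $p$ if it is the $p$-th node with that direction on the path from the root. We let every node of rank $1$ and direction $j$ output $u_j=\sigma(x_j)$, so that all complete leaves receive $\bu=(u_1,\dots,u_d)\in[0,1]^d$. Fix $r\in\mathscr C_s$. Extending $\sigma^{-1}$ from $[0,\sigma(1)]$ to a smooth function with bounded derivatives, we can write $r(\bx)=G(\bu)$, where $G$ is defined on $\R^d$ and its derivatives up to order $s$ are bounded by $C$. We take this bound to be $1$, at the cost of a constant factor in the output weights and in the error. Since $\mathrm d\bx\le C\,\mathrm d\bu$, it is enough to approximate $G$ in $L^2(\mathrm d\bu)$.

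If there are at least $C_0R^d$ complete leaves, we apply Proposition \ref{shallow} with $\rho=1$, $\by=\bu$, and $F=G$, using one complete leaf per neuron. Here and below, unused connections have weight zero. The error is at most $CR^{-s}$, and
\begin{equation}\label{sizes}
\max_{v,k}|b_{v,k}|+\max_k|b_k|\le CR,\qquad\sum_k|w_k|\le CKR^{-1/12},\qquad b_{\rm out}=0.
\end{equation}

Suppose now that there are fewer than $C_0R^d$ complete leaves. We show that the same conclusions hold. Since $\min(\ell(k),N)\le\sum_j\min(\ell_j(k),N)$, we may assume, after renaming the coordinates, that
\[
\sum_{k\ \mathrm{complete}}\min(\ell_1(k),N)\ge N^d/d.
\]
For $i\ge0$, let group $i$ consist of the complete leaves with $2^i\le\min(\ell_1(k),N)<2^{i+1}$, and let $K_i$ be its size. Then $\sum_i2^iK_i\ge N^d/(2d)$. Groups $0$ and $1$ contribute at most $2C_0R^d\le N^d/(8d)$ to this sum if $\kappa$ is small. The groups with $K_i<N^{d-1}/(16d)$ contribute at most $N^d/(8d)$, because $\sum_{2^i\le N}2^i\le2N$. Discard all these groups, and set $\rho_i=K_i/(C_0R^d)$ for the others. For small $\kappa$,
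\[
\frac1R\le\rho_i\le1\quad\text{and}\quad\sum_i2^{i-2}\rho_i\ge\frac{1}{16dC_0\kappa^d}\ge1.
\]
Starting from $0$, we lay down consecutive intervals on the $u_1$-axis, group after group, with $2^{i-2}$ intervals of length $\rho_i$ for group $i$. We stop as soon as $[0,1]$ is covered, so all the intervals lie in $[0,2]$.

Consider a group $i$ that has received $h\ge1$ intervals $[t_{p-1},t_p)$, $1\le p\le h$. The nodes with direction $1$ and rank in $(2^{i-1},2^i]$ are reserved for this group. There are $2^{i-1}\ge h+1$ such ranks, and we assign to $h+1$ of them the outputs $S_p=\tau(u_1-t_p)$, $0\le p\le h$. Every leaf of the group has an ancestor of each of these ranks, and different groups use different ranks. Define
\[
y_1=\frac{u_1-t_0}{\rho_i}-\sum_{p=1}^{h-1}\frac{1+S_p}{2},\qquad y_j=u_j\quad(j\ge2),
\]
and $F_p(\by)=G(t_{p-1}+\rho_iy_1,y_2,\dots,y_d)$. Then $F_p\in\mathscr G_{\rho_i}$, and on the slab $\{t_{p-1}\le u_1<t_p\}$ we have $y_1=(u_1-t_{p-1})/\rho_i$ and $F_p(\by)=G(\bu)$. Proposition \ref{shallow} with $\rho=\rho_i$ uses at most $K_i$ neurons, so the leaves of the group can compute
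\[
\sum_kw_k\,\sigma\Big(z_k(\by)+\sum_{p=1}^ho_k(F_p)\,\frac{S_{p-1}-S_p}{2}\Big).
\]
Indeed, each argument of $\sigma$ is an affine function of $\bu,S_0,\dots,S_h$. By $(ii)$, this sum vanishes outside the slabs of the group. By $(iii)$, its squared $L^2$ distance to $G$ on each of these slabs is at most $C\rho_iR^{-2s}$. Adding the groups, we obtain an error of at most $CR^{-s}$.

Since $t_0\le2$ and $h\rho_i\le2$, property $(i)$ bounds all coefficients of these affine functions by $CR$, and division by $\gamma_2\ge1$ can only reduce them. The absolute output weights sum to at most $C\sum_i\rho_iR^{d-1/12}\le CKR^{-1/12}$. Hence (\ref{sizes}) holds again. Finally, each $S_p$ is almost everywhere on the cube a limit of first-layer neurons, whose parameters are unconstrained. By dominated convergence, replacing the $S_p$ by such neurons changes the error as little as we wish.

In both cases $R\le\kappa K$, by (\ref{basic}). Thus (\ref{sizes}) implies (\ref{budget}) when $\kappa$ is small and $R$ is large, which proves the upper bound.

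\paragraph{The lower bounds.} The input of a leaf is an additive function of $\bx$. On a grid with $m$ points per side, it is described by $dm$ numbers, however deep the leaf. This is the origin of the truncation in $\Lambda$.

\begin{pro}\label{cover}
Let $\mathscr L$ be a set of leaves, let $S\subset\R^d$ be a product of $d$ sets of at most $m$ points each, and let $0<\delta<1$. The functions of $\F(\T)$ with $w_k=0$ for $k\notin\mathscr L$ have a $\delta$-cover, in the supremum norm on $S$, whose log-cardinality is at most
\[
C\Big(1+\sum_{k\in\mathscr L}\min(\ell(k),m)\Big)\log\frac{\gamma_2Km}{\delta}.
\]
\end{pro}

Incomplete leaves are removed by taking mixed differences. This leads to the next proposition, from which both lower bounds of Theorem \ref{th1} follow at once.

\begin{pro}\label{hard}
Let $\delta=c\,(N+1)^{-s}(\log(\gamma_2K))^{-s/(d-1)}$, with $c$ small enough. There exists $r\in\mathscr C_s$ such that
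\[
\mu\{|f-r|\ge\delta\}\ge4^{-d-1}\quad\text{for all }f\in\F(\T).
\]
Without constraint (\ref{budget}), the same is true with $\delta=c\,(K\log K)^{-s/(d-1)}$.
\end{pro}

\subsection{Proof of Theorem \ref{th2}}

Let $\varepsilon_i=Y_i-r(\bX_i)$ and $\langle\varepsilon,g\rangle_n=\frac1n\sum_i\varepsilon_ig(\bX_i)$. Note that $K\le P\le n$. By Proposition \ref{cover} with $m=n$, the class $\F(\T)$ has an $n^{-2}$-cover on the design points with log-cardinality at most $CPL$. Let $Z$ be the maximum of $|\langle\varepsilon,g-r\rangle_n|/\|g-r\|_n$ over $g$ in this cover, with $0/0=0$. Then $Z\le2$, and Hoeffding's inequality, applied conditionally on the design, gives $\E Z^2\le CPL/n$. Moreover,
\[
\langle\varepsilon,r_n-r\rangle_n\le Z\|r_n-r\|_n+4n^{-2}.
\]
Thus, by the definition of $r_n$, simultaneously for all $f\in\F(\T)$,
\begin{equation}\label{erm}
\|r_n-r\|_n^2-2Z\|r_n-r\|_n\le\|f-r\|_n^2-2\langle\varepsilon,f-r\rangle_n+9n^{-2}.
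\end{equation}

\paragraph{The upper bound.} The left-hand side of (\ref{erm}) is at least $\frac12\|r_n-r\|_n^2-2Z^2$. It suffices to choose a deterministic $f$ by Theorem \ref{th1} and take expectations.

For the truncated estimate, we use the following inequality \citep[Theorem 11.2]{GKKW02}. If $\mathscr H$ is a class of functions bounded by $2$, then
\[
\mathbb P\{\exists g\in\mathscr H:\|g\|-2\|g\|_n>t\}\le3\,\E\mathscr N_2(ct,\mathscr H,\bX_1^{2n})\,e^{-cnt^2},
\]
where $\mathscr N_p$ denotes the empirical $L^p$ covering number. Apply it to $\mathscr H=\{\bar f-r:f\in\F(\T)\}$, bound the covering number by Proposition \ref{cover}, and integrate over $t^2\ge CPL/n$. This gives $\E\|\bar r_n-r\|^2\le8\E\|r_n-r\|_n^2+CPL/n$.

\paragraph{The lower bound.} It is enough to obtain each of the two terms for some distribution in $\mathscr P_s$. For the first, take $r$ and $\delta$ from Proposition \ref{hard} and let $Y=r(\bX)$. The functions $\min(|f-r|/\delta,1)$, $f\in\F(\T)$, form a class $\mathscr H$ with values in $[0,1]$ and means at least $4^{-d-1}$. By Pollard's inequality \citep[Theorem 9.1]{GKKW02}, the probability that one of their empirical means deviates by more than $t=4^{-d-2}$ is at most
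\[
8\,\E\mathscr N_1(t/8,\mathscr H,\bX_1^n)\,e^{-nt^2/128}\le8e^{CPL-cn}.
\]
Here we used Proposition \ref{cover} and $\log(1/\delta)\le CL$. If $C_2$ is large, then $\|r_n-r\|_n\ge c\delta$ with probability at least $1/2$, which gives the first term.

For the second term, we need to know that the connections can fit noise whatever their depth.

\begin{pro}\label{noise}
Assume that $n\ge P$ and that the $\varepsilon_i$ are independent uniform signs, independent of the design. There is a data-dependent $f\in\F(\T)$ such that
\[
\E\big[2\langle\varepsilon,f\rangle_n-\|f\|_n^2\big]\ge\frac{cP}{n\log K}.
\]
\end{pro}

Let $Y$ be a uniform sign independent of $\bX$, so that $r=0$. Inserting this $f$ in (\ref{erm}), we get, for $C_2$ large,
\[
2\,\E\big[Z\|r_n\|_n\big]\ge\frac{cP}{n\log K}-\frac9{n^2}\ge\frac{cP}{2nL}.
\]
The Cauchy-Schwarz inequality and $\E Z^2\le CPL/n$ yield $\E\|r_n\|_n^2\ge cP/(nL^3)$, and the theorem is proved.

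\section{Some technical results}

\subsection{Proof of Proposition \ref{shallow}}

Let $\phi=\sigma^{(s)}$. We begin with an approximation by fixed ridge functions, in the spirit of \citet{Pe98} and \citet{FW26}. We need a number of terms proportional to $\rho$ and coefficients that are small on average, so we give a full proof.

\begin{lem}\label{ridge}
For $R\ge1$ and $1/R\le\rho\le1$, there is a family of at most $C\rho R^d$ affine functions $z$, with coefficients bounded as in Proposition \ref{shallow}$(i)$, and numbers $A_z>0$ with $\sum_zA_z\le C\rho R^{d-1/3}$, such that every $F\in\mathscr G_\rho$ satisfies
\[
\Big\|F-\sum_z\sum_{p=0}^{s-1}A_z\,a_{z,p}\,y_1^p\,\phi(z)\Big\|\le CR^{-s}\quad\text{for some }a_{z,p}\in[-1,1].
\]
\end{lem}

\begin{proof}
We repeatedly use a classical Bessel inequality. If every unit cube contains at most $C$ members of a finite family $(\omega_k)$ in $\R^d$, then
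\begin{equation}\label{bessel}
\Big\|\sum_kg_ke^{\ii\omega_k\cdot\by}\Big\|^2\le C\sum_k|g_k|^2.
\end{equation}
(Split the family into boundedly many parts with distinct integer parts $\lfloor\omega_k\rfloor$, expand $e^{\ii(\omega_k-\lfloor\omega_k\rfloor)\cdot\by}$ in powers of $\by$, and apply Parseval's identity on $[-\pi,\pi]^d$ term by term.)

\medskip\noindent{\bf Reduction to blocks of frequencies.} Lagrange interpolation in $y_1$ at $s$ fixed points of $[0,1]$ gives
\[
F(\by)=\sum_{p=0}^{s-1}y_1^pG_p(y_2,\dots,y_d)+H(\by).
\]
Each $G_p$ is a fixed linear combination of sections of $F$. On $[-\pi,\pi]^d$, the derivatives of $G_p$ and $H$ of order at most $s$ in any one variable are therefore bounded by $C$. By Rolle's theorem, $|\partial_1^pH|\le C\rho^s$ there for $0\le p\le s$. Take a smooth function equal to $1$ on $[0,1]$ with support in $(-\pi,\pi)$. Use it to cut off $G_p$ in the variables $y_2,\dots,y_d$, and $H$ in all variables, and extend periodically. By Parseval's identity, each of the resulting $s+1$ functions has a Fourier series $\sum_{\omega\in\mathbb Z^d}g_\omega e^{\ii\omega\cdot\by}$ with
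\[
\sum_\omega|g_\omega|^2\big(1+|\omega_1|/\rho+|\omega|_\infty\big)^{2s}\le C.
\]
It suffices to approximate such a series by a combination of the $\phi(z)$ and take real parts.

Removing the frequencies with $|\omega_1|>\rho R$ or $|\omega|_\infty>R$ costs $CR^{-s}$. The frequency $0$ is handled by one constant $z$ with $\phi(z)\ne0$ and $A_z=C$. We divide the other frequencies into blocks $(j,B)$, where $B\le R$ is the power of two such that $B\le|\omega|_\infty<2B$, and $j$ is the first index with $|\omega_j|=|\omega|_\infty$. Fix a nonempty block. Its coefficients have Euclidean norm $\Gamma\le CB^{-s}$. Set
\[
\eta=(B/R)^{1/(2d+2)},\qquad q=(2d+2)(s+1).
\]
We approximate the block to within $C\eta^q\Gamma\le CBR^{-s-1}$. These errors sum to at most $CR^{-s}$.

\medskip\noindent{\bf Discretizing the directions.} For $\omega$ in the block and each $i\ne j$, take $q$ consecutive multiples of $\eta/B$, starting with the largest one not exceeding $\omega_i/\omega_j$. With $j$-th coordinate equal to $1$, they form a product grid of $q^{d-1}$ vectors $\theta_\nu(\omega)$. Let $\lambda_\nu(\omega)$ be the weights of tensor Lagrange interpolation on this grid at the point $\omega/\omega_j$, and let $\delta_\nu(\omega)=\omega_j\theta_\nu(\omega)-\omega$. Then $|\lambda_\nu|\le C$, $|\delta_\nu|_\infty\le2q\eta$, and $\sum_\nu\lambda_\nu\delta_\nu^\alpha=\mathbf 1_{\alpha=0}$ for all multi-indices with $|\alpha|<q$. Hence
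\[
\sum_\nu\lambda_\nu e^{\ii\omega_j\theta_\nu\cdot\by}-e^{\ii\omega\cdot\by}=\sum_{|\alpha|\ge q}\frac{(\ii\by)^\alpha}{\alpha!}\Big(\sum_\nu\lambda_\nu\delta_\nu^\alpha\Big)e^{\ii\omega\cdot\by}.
\]
Multiply by $g_\omega$, sum over the block, and apply (\ref{bessel}) for each $\alpha$. The error is at most $C\Gamma\sum_{|\alpha|\ge q}(2q\eta)^{|\alpha|}/\alpha!\le C\eta^q\Gamma$.

All the directions used satisfy $|\theta|_\infty\le C$, and their first coordinate is bounded by $C\rho R/B$. Their number is at most $C(\rho R/\eta)(B/\eta)^{d-2}$. When $j=1$, the last two statements follow from $B\le\rho R$. Each direction arises from at most $CB$ pairs $(\omega,\nu)$, since $\theta$ and $\omega_j$ determine $\omega$ up to a bounded distance.

\medskip\noindent{\bf Discretizing the offsets.} The Fourier transform of $\phi$ is
\[
\widehat\phi(\xi)=(\ii\xi)^{s-1}\frac{\pi\xi}{\sinh(\pi\xi/2)},
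\]
which is bounded away from zero for $1\le|\xi|\le2$. Poisson's formula gives
\[
\eta\sum_{k\in\mathbb Z}e^{\ii\xi\eta k}\phi(t-\eta k)=\sum_{m\in\mathbb Z}\widehat\phi(\xi+2\pi m/\eta)\,e^{\ii(\xi+2\pi m/\eta)t}.
\]
Take $\xi=\omega_j/B$ and $t=B\theta_\nu\cdot\by$, multiply by $g_\omega\lambda_\nu/\widehat\phi(\xi)$, and sum over $\omega$ and $\nu$. The terms with $m=0$ give the approximation of the previous step. For fixed $m\ne0$ and $\nu$, the frequencies in $\by$ are
\[
\Big(1+\frac{2\pi m}{\eta\xi}\Big)(\omega+\delta_\nu).
\]
Their $j$-th coordinate is $\omega_j+2\pi mB/\eta$, and the scalar factor depends only on $\omega_j$ and has modulus at least $1$. Thus every unit cube contains boundedly many of them. Since $|\widehat\phi(\xi+2\pi m/\eta)|\le Ce^{-|m|/\eta}$, inequality (\ref{bessel}) bounds the total contribution of all $m\ne0$ by $C\eta^q\Gamma$.

On the cube we have $|t|\le C'B$ for a constant $C'$. We keep only the indices with $|\eta k|\le(C'+1)B/\eta$. As $|\phi(u)|\le Ce^{-2|u|}$ and $\sum|g_\omega|\le CB^{d/2}\Gamma$, this costs at most $CB^{d/2}e^{-2B/\eta}\Gamma\le C\eta^q\Gamma$.

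\medskip\noindent{\bf Counting.} The remaining functions $z(\by)=B\theta\cdot\by-\eta k$ do not depend on $F$. Their coefficients satisfy the required bounds, because $B/\eta\le R$. Their number is at most
\[
C\rho RB^{d-1}\eta^{-d-1}\le C\rho R^d(B/R)^{1/2},
\]
which sums to at most $C\rho R^d$ over the blocks. By the Cauchy-Schwarz inequality, the coefficient of each $\phi(z)$ is at most $C\sqrt B\,\Gamma$, so we may take $A_z=CB^{-1/2}$. Then $\sum_zA_z\le C\rho R^{d-1/2}\log(2R)\le C\rho R^{d-1/3}$.
\end{proof}

We now move the coefficients $a_{z,p}$ inside the activation by finite differences, a device used by \citet{Mh96}. Let $\zeta=R^{-1/(4s)}$ and, from now on, $q=s+4s(s+d)$. For $0\le p\le q$, solve the Vandermonde system $\sum_{i=0}^q\beta^{(p)}_ii^m=p!\,\mathbf 1_{m=p}$, $0\le m\le q$. For $p<s$, $z\in\R$, and $a,y\in[-1,1]$, a Taylor expansion of $\sigma$ to order $q$ shows that
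\[
\zeta^{-s}\sum_{\nu\in\{0,\dots,q\}^3}\beta^{(1)}_{\nu_1}\beta^{(p)}_{\nu_2}\beta^{(s-1-p)}_{\nu_3}\,\sigma\big(z+\zeta\nu_2y+\zeta\nu_3+\zeta\nu_1a\big)
\]
differs from $ay^p\phi(z)$ by at most $C\zeta^{q+1-s}\le CR^{-s-d}$. Substitute this expression for each term in Lemma \ref{ridge}, with $y=y_1$, and regard $\zeta\nu_1a_{z,p}$ as the offset $o_k(F)$. The number of terms is multiplied by a constant. The additional error is at most $CR^{-s-d}\sum_zA_z\le CR^{-s}$, which proves $(iii)$. The absolute weights sum to at most $C\zeta^{-s}\sum_zA_z\le C\rho R^{d-1/12}$, and the affine functions are changed by bounded coefficients, which proves $(i)$. Finally, $(ii)$ follows from $\sum_i\beta^{(1)}_i=0$.

\subsection{Proof of Proposition \ref{cover}}

Let $0<\eta<1$ and $t_1,\dots,t_m\in\R$. In the plane of parameters $(a,a')$, consider the lines $\gamma_1(at_i+a')=\sigma^{-1}(p\eta)$, for integers $p$ with $|p\eta|<1$. They determine at most $(Cm/\eta)^2$ faces of all dimensions. On each face, every $\sigma(\gamma_1(at_i+a'))$ varies by at most $\eta$. Thus the possible outputs on $S$ of a first-layer neuron have an $\eta$-cover of size $(Cm/\eta)^2$.

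We treat the leaves of $\mathscr L$ separately. If $\ell(k)\le m$, we discretize the outputs of the $\ell(k)$ ancestors in this way, and round the $\ell(k)+2$ parameters of the leaf to multiples of $\eta$. If $\ell(k)>m$, we write the argument of its activation as $\sum_jg_j(x_j)$, where $|g_j|\le C\gamma_2K^2$. We then round $w_k$ and the at most $dm$ values of the $g_j$ on $S$. In both cases the logarithm of the number of outcomes is at most $C\min(\ell(k),m)\log(\gamma_2Km/\eta)$. We also round $b_{\rm out}$. Since $\sigma$ is $1$-Lipschitz, (\ref{budget}) bounds the total error by $C\gamma_2K^3\eta$. It remains to take $\eta=\delta/(C\gamma_2K^3)$.

\subsection{Proof of Proposition \ref{hard}}

Let $\psi$ be smooth, supported in $(0,1)$, equal to $1$ on $[1/8,3/8]$ and to $-1$ on $[5/8,7/8]$. For an integer $m\ge1$ and signs $\xi_i$ indexed by $i\in\{0,\dots,m-1\}^d$, set
\[
r_\xi(\bx)=\delta_m\sum_i\xi_i\prod_{j=1}^d\psi(mx_j-i_j),\qquad\delta_m=cm^{-s}.
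\]
For small $c$, all these functions belong to $\mathscr C_s$. For $t\in[1/8,3/8]^d$, define
\[
\Delta_i^tf=2^{-d}\sum_{e\in\{0,1\}^d}(-1)^{e_1+\dots+e_d}f\Big(\frac{i+t+e/2}{m}\Big).
\]
Then $\Delta_i^tr_\xi=\delta_m\xi_i$. Moreover, $\Delta_i^t$ annihilates any function that is independent of one of the coordinates, and hence the output of any incomplete leaf.

The class $\F(\T)$ is invariant under translations of $\bx$, so the set $V$ of vectors $(\Delta_i^tf)_i$, $f\in\F(\T)$, does not depend on $t$. By Proposition \ref{cover}, applied to the complete leaves, $V$ has a $\delta_m/2$-cover in the supremum norm with log-cardinality at most $C(1+\Lambda(2m))\log(\gamma_2Km)$. Choose
\[
m=\big\lceil A(N+1)(\log(\gamma_2K))^{1/(d-1)}\big\rceil,
\]
with $A$ a large constant. By (\ref{basic}), the log-cardinality is at most
\[
Cm(N+1)^{d-1}\log(\gamma_2Km)\le Cm^dA^{1-d}\log A<m^d/8.
\]

For a fixed vector $v$ and uniformly random $\xi$, the probability that $\xi_iv_i>0$ for at least $3m^d/4$ indices is at most $e^{-m^d/8}$, by Hoeffding's inequality. There is thus a choice of $\xi$ for which this happens for no element of the cover. For this $\xi$, and all $f$ and $t$, at least $m^d/4$ indices satisfy $|\Delta_i^t(f-r_\xi)|\ge\delta_m/2$. For each of them, $|f-r_\xi|\ge\delta_m/2$ at one of the points $(i+t+e/2)/m$. As $t$ varies, these points sweep out disjoint cubes. Integrating over $t$, we obtain
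\[
\mu\{|f-r_\xi|\ge\delta_m/2\}\ge4^{-d-1},
\]
which is the first statement.

Without (\ref{budget}), we count the sign patterns of $V$ instead, as \citet{MM00} do for one hidden layer. On the grid, a leaf outputs $(\prod_jZ_j-1)/(\prod_jZ_j+1)$, where $Z_j=e^{2g_j(x_j)}>0$. Treat the $2dm$ values of the $Z_j$ and the output weight of each leaf as variables. After clearing positive denominators, $\Delta_i^tf$ has the sign of a polynomial of degree $D\le CK$ in $p=(2dm+1)K$ variables. Now, $m^d\ge p$ such polynomials have at most $(8eDm^d/p)^p$ sign patterns \citep{Wa68,GJ95}. For $m=\lceil A(K\log K)^{1/(d-1)}\rceil$ with $A$ large, we have $m^d\ge p$ and this number is less than $e^{m^d/8}$. The rest of the argument is unchanged.

\subsection{Proof of Proposition \ref{noise}}

After renaming the coordinates, $\sum_k\ell_1(k)\ge P/d$. Let $M_p$ be the number of leaves with $\ell_1(k)\ge p$. Since $\sum_{p\le K}M_p\ge P/d$, some $p$ satisfies $pM_p\ge P/(d(1+\log K))$. Every internal node has at least two leaves below it, so $M_p\ge2$. Set $h=\lceil p/2\rceil$, $J=\lfloor M_p/2\rfloor$, and $Q=hJ$. Then $cP/\log K\le Q\le P$.

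Assigning outputs according to rank, as in Subsection 3.3, we make the $2h-1$ terms of
\[
z(x_1)=\sum_{i=1}^h\sigma\big(4(hx_1-i+\tfrac12)\big)-\sum_{i=1}^{h-1}\tau(hx_1-i)
\]
available to $2J$ leaves. On the interval $I_i=[(i-1)/h,i/h)$, the function $z$ is $Ch$-Lipschitz. Since $1-\sigma(u)\le2e^{-2u}$, it differs there from $\sigma(4(hx_1-i+\frac12))$ by less than $0.1$. Hence it takes every value in $[0,1/2]$ on $I_i$.

Let $\kappa=C_1/5$ and, for $1\le k\le J$, let $v_k=4Jz-2k+1$ and
\[
\psi_{i,k}=\mathbf 1_{I_i}\big[\sigma(\kappa(v_k+1))-\sigma(\kappa(v_k-1))\big].
\]
These $Q$ functions of $x_1$ are nonnegative, and their sum telescopes to at most $2$. Each is at least $c$ on $I_i\cap\{|v_k|\le1\}$, a set of measure at least $c/Q$. Given signs $\xi_{i,k}$ and $0<\delta\le\kappa$, put $\xi_k=\sum_i\xi_{i,k}\mathbf 1_{I_i}$ and
\[
f_\xi=\delta\sum_{k=1}^J\big[\sigma(\kappa(v_k+\xi_k))-\sigma(\kappa(v_k-\xi_k))\big]=\delta\sum_{i,k}\xi_{i,k}\psi_{i,k}.
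\]
On $[0,1)$, each $\xi_k$ is an affine function of the steps $\tau(hx_1-i)$ with coefficients in $[-1,1]$. Thus $f_\xi$ is computed by our $2J$ leaves, and the left-hand side of (\ref{budget}) is at most $\kappa(4J+1)+2\kappa J+2\delta J\le C_1K$.

Let $U=n\langle\varepsilon,\psi_{i,k}\rangle_n$. Then $\E U^2\ge cn/Q\ge c$ and $\E U^4\le3(\E U^2)^2+4\E U^2$. By H\"older's inequality,
\[
\E|U|\ge(\E U^2)^{3/2}(\E U^4)^{-1/2}\ge c\sqrt{n/Q}.
\]
Choosing $\xi_{i,k}=\tau(\langle\varepsilon,\psi_{i,k}\rangle_n)$, we obtain
\[
\E\big[2\langle\varepsilon,f_\xi\rangle_n-\|f_\xi\|_n^2\big]\ge c\,\delta\sqrt{Q/n}-4\delta^2.
\]
This is at least $cQ/n$ when $\delta$ is a small multiple of $\sqrt{Q/n}$. By dominated convergence, half of this bound is retained when the steps are replaced by sufficiently steep first-layer neurons, and the proposition follows.

\end{document}
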